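# Tight Limits of Confusion-Matrix Reweighting for Worst-Class Certified Robustness of Smoothed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal eigenvalue regularization (Jin et al., 2025a) seeks better worst-class certified accuracy by weighting each training example according to its cell in the smoothed confusion matrix. We determine how much any method of this kind can guarantee when its loss is minimized exactly. Suppose that some base classifier certifies every point of a $K$-class dataset at radius $R$. Let $\alpha$ and $\tau$ be the Gaussian tail probabilities at $R$ and at the target radius. With class weights in $[1,\Lambda]$ and arbitrary bounded weights on the confusion cells, the best guarantee on the worst-class certified error has order $\min\{1,(\sqrt K+K/\Lambda)\alpha/\tau\}$ for large $R$. Principal eigenvalue regularization therefore pays a factor $K$, which can be reduced to $\sqrt K$ and no further. For unbounded per-example weights, we prove a sharp threshold at $R=\sqrt{(\ln K)/2}$ noise standard deviations. The lower bounds come from datasets on which Gaussian noise imitates any prescribed finite channel.

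## 1 Introduction

Randomized smoothing turns a base classifier into a certifiably robust one by voting over Gaussian perturbations of the input (Cohen et al., 2019). The base classifier is usually obtained by *smooth training*, which minimizes cross-entropy on noisy examples. The resulting accuracy can vary widely between classes (Mohapatra et al., 2021).

Jin et al. (2025a) address this disparity through the confusion matrix of the smoothed classifier. In each epoch, their algorithm computes the leading singular vectors of this matrix and uses them to weight the examples in each cell. They motivate the method with a PAC-Bayesian bound on worst-class error at radius zero. At positive radii, their evidence is experimental.

This leaves two questions. What does the method guarantee at a positive radius? How much more could be guaranteed by another function of the confusion matrix, or by a more flexible weighting?

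We answer both on datasets where perfect certification is possible, so that every uncertified point is a loss caused by the training objective. For example, take 1000 classes, noise level $\sigma$, and data that can be certified at radius $4\sigma$. At radius $\sigma$, principal eigenvalue regularization can leave more than 19% of a class uncertified. Suitable class weights bring the guarantee down to about 0.46%, and no bounded weighting of the confusion cells improves it further.

Our contributions are the following.

- We determine the optimal guarantee of confusion-matrix reweighting up to an absolute constant, for all parameter values. For large class weights and target radii of at least $0.68\sigma$, we determine it exactly.
- We prove a sharp threshold for arbitrary per-example weights. Reweighting can halve the radius $R$ that smooth training needs, and cannot do more.

## 2 Preliminaries

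A **dataset** $\mathcal D$ consists of finitely supported distributions $\mathcal D_1,\dots,\mathcal D_K$ on $\mathbb R^d$, one for each of $K\ge2$ classes. We measure lengths in units of the noise level, so $\mathbf v\sim\mathcal N(0,I)$. We write $\Psi$ for the standard Gaussian CDF and $\varphi$ for the standard Gaussian density.

**Randomized smoothing.** A base classifier is a measurable score function $f:\mathbb R^d\to\mathbb R^K$. Its votes at $\mathbf x$ are $p_i(\mathbf x)=\mathbb P(\arg\max f(\mathbf x+\mathbf v)=i)$. For a point with label $y$, the certificate of Cohen et al. (2019) is
$$\mathrm{rad}(\mathbf x)=\tfrac12\Big(\Psi^{-1}(p_y(\mathbf x))-\Psi^{-1}\big(\max_{i\ne y}p_i(\mathbf x)\big)\Big).$$
The **worst-class certified error** is $\mathrm{err}_r(f)=\max_j\mathcal D_j\{\mathrm{rad}(\mathbf x)<r\}$. A dataset is **$R$-certifiable** if some base classifier, called the reference classifier, has $\mathrm{err}_R=0$.

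Fix $R,r>0$, and put $\alpha=\Psi(-R)$ and $\tau=\Psi(-r)$. Let $\eta=\eta_K(R)\in(0,1-1/K)$ be the unique solution of
$$\Psi^{-1}(1-\eta)-\Psi^{-1}\Big(\frac{\eta}{K-1}\Big)=2R. \tag{1}$$
The largest wrong vote lies between $(1-p_y)/(K-1)$ and $1-p_y$. Hence
$$\mathrm{rad}(\mathbf x)\ge R\quad\Longrightarrow\quad 1-p_y\le\eta\ \text{ and }\ \max_{i\ne y}p_i\le\alpha. \tag{2}$$
Likewise, a point is certified at radius $r$ if $1-p_y\le\tau$, and it is not certified if some wrong vote exceeds $\tau$.

**Confusion-matrix reweighting.** Following Jin et al. (2025a), define the *margin votes* of a point with label $y$ by
$$\mathbb P\Big(f(\mathbf x+\mathbf v)[i]>\max_{k\ne i}f(\mathbf x+\mathbf v)[k]\pm\gamma\Big),$$
with the plus sign for $i=y$ and the minus sign otherwise. The point lies in cell $(i(\mathbf x),y)$ of the smoothed confusion matrix, where $i(\mathbf x)$ has the largest margin vote. The cross-entropy with margin $\gamma$ is
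$$\ell_\gamma(\mathbf s,y)=\ln\Big(1+e^\gamma\sum_{i\ne y}e^{s_i-s_y}\Big).$$

Let $\Lambda\ge1$ and $\Gamma\ge0$ be finite. A **$(\Lambda,\Gamma)$-run** starts from any $f_0$ and lasts $T\ge2$ epochs. In epoch $t$ it chooses class weights $\omega\in[1,\Lambda]^K$, a margin $\gamma\in[0,\Gamma]$, and a matrix $G\in[0,\Gamma]^{K\times K}$ with zero diagonal. These choices may use full knowledge of $\mathcal D$ and of earlier epochs. The run computes the cells from $f_{t-1}$ and takes $f_t$ to minimize
$$\sum_{j=1}^K\mathbb E_{\mathbf x\sim\mathcal D_j,\mathbf v}\Big[\omega_j\,\ell_0(f(\mathbf x+\mathbf v),j)+G_{i(\mathbf x),j}\,\ell_\gamma(f(\mathbf x+\mathbf v),j)\Big] \tag{3}$$
over all base classifiers. The best guarantee available to such runs is
$$\mathcal E(\Lambda,\Gamma)=\sup_{\mathcal D}\ \inf_{\text{runs}}\ \mathrm{err}_r(f_T),$$
where $\mathcal D$ ranges over the $R$-certifiable datasets of every dimension.

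*Remark. With exact expectations and exact minimization, Algorithm 1 of Jin et al. (2025a) is a $(1,1)$-run. It uses $\gamma=0.1$ and products of singular vector entries as the weights $G_{ij}$. We read its divergence from the one-hot label as cross-entropy. Exact minimization is also the idealization used by Mohapatra et al. (2021) and Pal & Sulam (2023).*

## 3 Worst-class certified error bound for confusion-matrix reweighting

This section bounds $\mathcal E(\Lambda,\Gamma)$ from both sides. The lower bound rests on two steps.

The first step removes the Gaussian geometry. A hard dataset needs a reference classifier that errs rarely at *every* point, while the trained classifier concentrates its errors on some of the points. This is easier to arrange when the noise can be designed freely. We show that Gaussian noise in high dimension can reproduce any finite design.

The second step controls all runs at once. We give a condition under which almost every point lies in a diagonal cell, whatever weights were used before. Only the class weights then affect the final classifier.

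**Theorem 3.1.** *Let $K\ge2$, $R,r>0$, $\Lambda\ge1$ and $\Gamma\ge0$, and put $\beta=K\alpha/\Lambda$. Then*
$$\max\left\{\frac{\eta}{\eta+\tau},\ \min\Big\{1,\frac{K-1}{K}\cdot\frac\beta\tau\Big\}\right\}\ \le\ \mathcal E(\Lambda,\Gamma)\ \le\ \frac{\eta+\beta+\sqrt{\eta\beta}}{\tau}.$$
*The upper bound is achieved with $G=0$. If $\tau<1/4$, which holds for $r\ge0.68$, then also $\mathcal E(\Lambda,\Gamma)\ge\min\{1,\eta/\tau\}$, and so*
$$\lim_{\Lambda\to\infty}\mathcal E(\Lambda,\Gamma)=\min\{1,\eta/\tau\}.$$

Thus $\mathcal E$ always lies between $1/4$ and $3/2$ times $\min\{1,(\eta+\beta)/\tau\}$. We show in (5) that $\eta\le\sqrt{K-1}\,\alpha$, with equality up to a constant once $R\ge\ln K$. As long as the bounds are below one, there are three consequences.

1. Principal eigenvalue regularization has worst-case error $(1+O(K^{-1/4}))K\alpha/\tau$. So does plain smooth training.
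2. For fixed $\Lambda$ and large $K$, class weights in $[1,\Lambda]$ improve this by the factor $(1+o(1))\Lambda$.
3. For $R\ge\ln K$, the improvement stops at order $\sqrt K\alpha/\tau$. A weight range of order $\sqrt K$ is necessary and sufficient to reach that order.

*Remark. Implementations often use the one-sided certificate $\Psi^{-1}(p_y)$. If it is used both for $R$ and for $r$, the same proof gives Theorem 3.1 with $\eta$ replaced by $\alpha$.*

### 3.1 Proof for Theorem 3.1

A *finite channel* assigns a distribution $W(\cdot|\theta)$ on a finite output set $O$ to each of finitely many *types* $\theta$. The first lemma represents each type by a set of points. A noisy point reveals one sample from the channel and almost nothing else about its type.

**Lemma 3.2.** *For every finite channel $W$ and every $\varepsilon>0$, there are a dimension $d$, nonempty finite sets $X_\theta\subset\mathbb R^d$, a measurable map $c:\mathbb R^d\to O$, and absolutely continuous probability measures $Q_o$ concentrated on $\{c=o\}$, with the following properties.*

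*(i) For every $\mathbf x\in X_\theta$, the law of $c(\mathbf x+\mathbf v)$ is within $\varepsilon$ of $W(\cdot|\theta)$ in total variation.*

*(ii) For $\mathbf x$ uniform on $X_\theta$, the law $P_\theta$ of $\mathbf x+\mathbf v$ is within $\varepsilon$ of $\sum_oW(o|\theta)Q_o$ in total variation.*

**Sketch of proof.** *Color the vertices of the cube $\{\pm\sqrt{2\ln d}\}^d$ at random. Let $X_\theta$ consist of the centers of the faces, of a fixed dimension, whose color frequencies equal $W(\cdot|\theta)$. Rounding a noisy center gives a nearly uniform vertex of its face. At this side length, the noise also hides which of the faces at that vertex was used. Appendix A contains the full proof.* □

A *finite instance* is a finite channel in which each type has a label and a mass $\pi_\theta>0$, with total mass one in each class. Put
$$\overline W_j(o)=\sum_{\theta\text{ with label }j}\pi_\theta W(o|\theta),\qquad S(o)=\{j:\overline W_j(o)>0\}.$$
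The *$\varepsilon$-realization* of the instance is the dataset that spreads each mass $\pi_\theta$ uniformly over the set $X_\theta$ of Lemma 3.2. We call the instance *quiet* if, for every type $\theta$ with label $j$ and every $i\ne j$,
$$W\big(\{o:S(o)=\{j\}\}\,\big|\,\theta\big)>W\big(\{o:i\in S(o)\}\,\big|\,\theta\big).$$
Let $\mu_j$ denote the density of $\mathbf x+\mathbf v$ for $\mathbf x\sim\mathcal D_j$.

**Lemma 3.3.** *Fix a quiet instance, $\Lambda$, $\Gamma$ and $\kappa>0$. For all sufficiently small $\varepsilon$, the following holds on the $\varepsilon$-realization. Let $f$ and the sets $O_b$ be as in (a) or (b).*

*(a) The classifier $f$ is the output of any $(\Lambda,\Gamma)$-run, with final class weights $\omega$, and*
$$O_b=\{o:\omega_b\overline W_b(o)\ge\omega_i\overline W_i(o)+\kappa\ \text{ for all }i\ne b\}.$$

*(b) The classifier $f$ satisfies $\mu_j\le e^{f[j]}\le\Lambda\mu_j$ for all $j$, and*
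$$O_b=\{o:\overline W_b(o)\ge\Lambda\overline W_i(o)+\kappa\ \text{ for all }i\ne b\}.$$

*Then, for every type $\theta$ and label $b$, all but a $\kappa$ fraction of the points of $X_\theta$ have $p_b(\mathbf x)\ge W(O_b|\theta)-\kappa$.*

**Sketch of proof.** *After a common shift, the scores minimizing (3) are within a constant of $\ln\mu_j$. Labels outside $S(o)$ therefore lose by more than any permitted margin, and quietness puts almost all points in diagonal cells. The term containing $G$ is then negligible in the next epoch. Appendix B contains the full proof.* □

We apply these lemmas to two instances. Both have a private output $s_j$ for each class $j$. A type with label $j$ puts all probability not otherwise assigned on $s_j$, and the reference classifier maps $s_j$ to $j$. Fix $\tau'\in(\tau,1/2)$.

**The star instance.** Choose $0<\alpha'<\alpha$ and
$$0<\rho<\min\{1,(K-1)\alpha'/(\Lambda\tau')\}.$$
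Add outputs $o_2,\dots,o_K$.

- Each class $k\ge2$ has one type, which emits $o_k$ with probability $\alpha'$.
- Class 1 has a main type of mass $1-\rho$, which always emits $s_1$.
- For each $k\ge2$, class 1 has a side type of mass $\rho/(K-1)$, which emits $o_k$ with probability $\tau'$.

The reference classifier applies $c$ and maps every $o_k$ to label 1. By Lemma 3.2(i), it errs with probability at most $\alpha'+\varepsilon$ at every point. The realization is therefore $R$-certifiable for small $\varepsilon$. The instance is quiet because $\alpha',\tau'<1/2$.

Only classes 1 and $k$ emit $o_k$, and
$$\overline W_k(o_k)=\alpha'>\frac{\Lambda\rho\tau'}{K-1}=\Lambda\overline W_1(o_k).$$
For small $\kappa$, this gives $o_k\in O_k$ in both cases of Lemma 3.3. All but a $\kappa$ fraction of each side type then has a wrong vote of at least $\tau'-\kappa>\tau$, so $\mathrm{err}_r\ge\rho(1-\kappa)$. Letting the parameters approach their limits gives the lower bound $\min\{1,(K-1)\alpha/(\Lambda\tau)\}$.

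**The pair instance.** Choose $0<\eta'<\eta$, $\eta''\in\{0,\eta'\}$ and $\rho\in(0,1)$ such that
$$\rho\tau'<(1-\rho)\eta'+\rho\eta'',\qquad 2\tau'+2\eta''<1. \tag{4}$$
Add an output $(b,i)$ for each ordered pair of distinct labels. Every class $j$ has the following types.

- A main type of mass $1-\rho$ emits each $(j,i)$ with probability $\eta'/(K-1)$.
- For each $b\ne j$, a side type of mass $\rho/(K-1)$ emits $(b,j)$ with probability $\tau'$. It also emits each $(j,i)$ with probability $\eta''/(K-1)$.

The reference classifier maps $(b,i)$ to $i$. At every point, each of its wrong votes is at most $\eta'/(K-1)+\varepsilon$. By (1), the realization is $R$-certifiable for small $\varepsilon$.

Quietness holds for the main types because $1-\eta'>\eta'/(K-1)$. It holds for the side types because (4) gives $1-\tau'-\eta''>\tau'+\eta''/(K-1)$.

Take any run, and let $k$ be a class whose final weight $\omega_k$ is smallest. Only classes $b$ and $k$ emit $(b,k)$, and by (4),
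$$\overline W_b((b,k))=\frac{(1-\rho)\eta'+\rho\eta''}{K-1}>\frac{\rho\tau'}{K-1}=\overline W_k((b,k)).$$
Since $\omega_b\ge\omega_k\ge1$, we have $(b,k)\in O_b$ for every $b\ne k$ once $\kappa$ is smaller than this gap. The gap does not depend on the run. As before, Lemma 3.3(a) shows that a fraction at least $\rho(1-\kappa)$ of class $k$ is uncertified.

With $\eta''=0$, condition (4) lets $\rho$ approach $\eta/(\eta+\tau)$. If $\tau<1/4$, take $\tau'<1/4$ and $\eta''=\eta'<\min\{\eta,\tau\}$. Then $\rho$ can approach $\min\{1,\eta/\tau\}$. This proves all the lower bounds.

**The upper bound.** For positive weights $w(\mathbf x)$, define
$$\mu_j^w(\mathbf z)=\mathbb E_{\mathbf x\sim\mathcal D_j}[w(\mathbf x)\varphi(\mathbf z-\mathbf x)].$$
The scores $f^w[j]=\ln\mu_j^w$ minimize the $w$-weighted cross-entropy. Write $e(\mathbf x)=1-p_y(\mathbf x)$ for the error of $f^w$ under noise.

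**Lemma 3.4.** *Let $\mathcal D$ be $R$-certifiable and let $\zeta>\eta$. Partition the support of each class into blocks. There are weights $w\in[1,\Lambda]$, constant on blocks, with the following properties.*

*(i) A block has weight $\Lambda$ if its mean value of $e$ exceeds $\zeta$, and weight 1 if that mean is below $\zeta$.*

*(ii) Every class $j$ satisfies $\mathbb E_{\mathcal D_j}[w(e-\eta)]\le K\alpha\zeta/(\zeta-\eta)$.*

**Sketch of proof.** *Maximize the weighted Bayes risk minus $\zeta$ times the total weight. Comparing with the reference classifier over all classes bounds the total weight. Comparing within one class then gives (ii). Appendix C contains the full proof.* □

Take one block per class and $\zeta=\eta+\beta+\sqrt{\eta\beta}$. This choice satisfies $\beta\zeta\le(\zeta-\eta)^2$. If a class had mean error $e_j>\zeta$, its weight would be $\Lambda$, and (ii) would give
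$$e_j-\eta\le\frac{\beta\zeta}{\zeta-\eta}\le\zeta-\eta,$$
a contradiction. Hence $\mathcal D_j\{e>\tau\}\le\zeta/\tau$ for every $j$, by Markov's inequality. The run that uses these class weights and $G=0$ completes the proof of Theorem 3.1. □

**Size of $\eta$.** By (1), there is $s\ge0$ with $\eta=\Psi(-R+s)$ and $\eta/(K-1)=\Psi(-R-s)$. The function $h(t)=-\ln\Psi(-t)$ satisfies the standard bounds $h'(t)\ge t$ and $0\le h''\le1$. Therefore
$$\ln(K-1)=h(R+s)-h(R-s)\ge2Rs,$$
$$\ln\frac{(K-1)\alpha^2}{\eta^2}=h(R+s)+h(R-s)-2h(R)\in[0,s^2].$$
Together these give
$$\exp\Big(-\frac{\ln^2(K-1)}{8R^2}\Big)\le\frac{\eta}{\sqrt{K-1}\,\alpha}\le1. \tag{5}$$

## 4 Per-example reweighting

In both instances above, the smoothed confusion matrix is almost zero, so it does not identify the uncertified points. A natural remedy is to give each point its own weight, based for example on its certified radius. To cover every such rule, define
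$$\mathcal E_{\rm pt}(\Lambda)=\sup_{\mathcal D}\ \inf_{1\le w\le\Lambda}\mathrm{err}_r(f^w),$$
again over $R$-certifiable datasets. The value $\Lambda=\infty$ allows all positive weights.

**Theorem 4.1.**

*(a) For finite $\Lambda$, we have $\mathcal E_{\rm pt}(\Lambda)\ge\min\{1,(1-1/K)\beta/\tau\}$. If $\eta<\tau$, then*
$$\mathcal E_{\rm pt}(\Lambda)\le(1+K^{-1/2})\frac{\beta\tau}{(\tau-\eta)^2}.$$

*(b) Fix $r,C>0$, put $R=C\sqrt{\ln K}$, and let $K\to\infty$. For fixed finite $\Lambda$ and $\Gamma$, both $\mathcal E(\Lambda,\Gamma)$ and $\mathcal E_{\rm pt}(\Lambda)$ tend to 1 if $C<\sqrt2$, and to 0 if $C>\sqrt2$.*

*(c) In the same limit, $\mathcal E_{\rm pt}(\infty)$ tends to 1 if $C<1/\sqrt2$, and to 0 if $C>1/\sqrt2$. In the latter case, class weights in $[1,K]$ suffice.*

Part (a) shows that per-example weights remove the term $\eta/\tau$ when $\eta\le\tau/2$. Part (c) shows that they have the same threshold as class weights. Below it, there are perfectly certifiable datasets on which every weighting leaves almost all of some class uncertified.

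**Sketch of proof.** *Lemma 3.4 and the star instance give everything except the lower bound in (c). For that bound, the reference classifier scatters its uncertain predictions over all $K$ labels, which keeps the runner-up vote small. We place most classes along a separate axis, so that no weights let cross-entropy imitate this scattering. Appendix D contains the full proof.* □

## 5 Related work

The closest negative result is due to Mohapatra et al. (2021). They give a two-class example in which smooth training at high noise produces an accuracy gap close to one. Gao et al. (2020) study the loss of realizability caused by smoothing. Pal & Sulam (2023) analyze the benign risk of the smoothed, noise-trained Bayes classifier for two classes. Our lower bounds apply under a stronger requirement, since a perfectly certified classifier must exist at the same noise level. They also hold against every permitted reweighting and have matching upper bounds.

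Class reweighting for robust fairness was developed by Xu et al. (2021) and Li & Liu (2023). The PAC-Bayesian analysis of confusion matrices begins with Morvant et al. (2012), and it underlies the regularizers of Jin et al. (2025a;b) and Zhu et al. (2026). Choosing weights to maximize the Bayes risk is the classical method of least favorable priors. Our use of Markov's inequality is the usual passage from a Gibbs classifier to a majority vote (Langford & Shawe-Taylor, 2002).

The form of simulation in Lemma 3.2 is that of one-way secure computation (Garg et al., 2015). Agrawal et al. (2020) proved a completeness theorem in that model for a finite channel, and Isaka (2010) built oblivious transfer protocols from Gaussian noise. Our proof uses none of these results. It does use two familiar ideas: the critical amplitude $\sqrt{2\ln d}$ of sparse signal detection (see Donoho & Jin, 2004), and soft covering by a random codebook (Wyner, 1975).

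## 6 Conclusion

We have determined how far reweighting can improve the worst-class certified guarantee of smooth training. For large $R$, confusion-matrix reweighting with class weights reduces the dependence on the number of classes from $K$ to $\sqrt K$, and this is optimal. For large $K$, arbitrary weights halve the required radius, and this is also optimal.

These are worst-case statements about exact minimizers, so they do not contradict the empirical gains of Jin et al. (2025a). Our datasets have very high dimension, and we do not determine the guarantees in a fixed dimension. Objectives that move the training points (Salman et al., 2019) or optimize the certificate directly (Zhai et al., 2020) lie outside our lower bounds.

## References

Agrawal, S., Ishai, Y., Kushilevitz, E., Narayanan, V., Prabhakaran, M., Prabhakaran, V., and Rosen, A. Cryptography from one-way communication: On completeness of finite channels. In *ASIACRYPT*, 2020.

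Cohen, J., Rosenfeld, E., and Kolter, Z. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

Gao, Y., Rosenberg, H., Fawaz, K., Jha, S., and Hsu, J. Analyzing accuracy loss in randomized smoothing defenses. arXiv:2003.01595, 2020.

Garg, S., Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Cryptography with one-way communication. In *CRYPTO*, 2015.

Isaka, M. Oblivious transfer from the additive white Gaussian noise channel. *IEICE Transactions on Fundamentals*, E93-A(2), 2010.

Jin, G., Huang, T., Mu, R., and Huang, X. Principal eigenvalue regularization for improved worst-class certified robustness of smoothed classifiers. arXiv:2503.17172, 2025a.

Jin, G., Wu, S., Liu, J., Huang, T., and Mu, R. Enhancing robust fairness via confusional spectral regularization. In *ICLR*, 2025b.

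Langford, J. and Shawe-Taylor, J. PAC-Bayes & margins. In *NeurIPS*, 2002.

Li, B. and Liu, W. WAT: Improve the worst-class robustness in adversarial training. In *AAAI*, 2023.

Mohapatra, J., Ko, C.-Y., Weng, T.-W., Chen, P.-Y., Liu, S., and Daniel, L. Hidden cost of randomized smoothing. In *AISTATS*, 2021.

Morvant, E., Koço, S., and Ralaivola, L. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. In *ICML*, 2012.

Pal, A. and Sulam, J. Understanding noise-augmented training for randomized smoothing. *TMLR*, 2023.

Salman, H., et al. Provably robust deep learning via adversarially trained smoothed classifiers. In *NeurIPS*, 2019.

Wyner, A. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

Xu, H., Liu, X., Li, Y., Jain, A., and Tang, J. To be robust or to be fair: Towards fairness in adversarial training. In *ICML*, 2021.

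Zhai, R., et al. MACER: Attack-free and scalable robust training via maximizing certified radius. In *ICLR*, 2020.

Zhu, Z., Jin, G., et al. Confusion-aware spectral regularizer for long-tailed recognition. arXiv:2603.16732, 2026.

## A Proof for Lemma 3.2

After an arbitrarily small change to $W$, we may assume that its entries are multiples of $1/N$, where $N=2^m$ and $m\ge1$. Put $n=|O|$ and $a=\sqrt{2\ln d}$. We keep $W$ and $m$ fixed and let $d\to\infty$.

**Construction.** Let $F$ be the set of vectors in $\{-a,0,a\}^d$ with exactly $m$ zeros. For $\mathbf x\in F$, let $I(\mathbf x)$ be its set of zero coordinates. Let $V(\mathbf x)\subset\{\pm1\}^d$ consist of the $N$ sign vectors that agree in sign with $\mathbf x$ outside $I(\mathbf x)$.

Choose a coloring $\chi:\{\pm1\}^d\to O$ with independent uniform values, and set $c(\mathbf z)=\chi(\operatorname{sign}\mathbf z)$. Let $X_\theta$ contain the points $\mathbf x\in F$ for which each color $o$ occurs exactly $NW(o|\theta)$ times on $V(\mathbf x)$. The probability $q_\theta=\mathbb P_\chi(\mathbf x\in X_\theta)$ does not depend on $\mathbf x$ and is at least $n^{-N}$.

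**Property (i).** The noise changes the sign of some nonzero coordinate with probability at most $d\,\Psi(-a)\le1/a$. Conditional on no such change, $\operatorname{sign}(\mathbf x+\mathbf v)$ is uniform on $V(\mathbf x)$. So (i) holds for every coloring once $a\ge1/\varepsilon$.

**The noise hides the face.** Draw $\mathbf x$ uniformly from $F$, and put $\mathbf z=\mathbf x+\mathbf v$ and $\mathbf u=\operatorname{sign}\mathbf z$. Draw $\mathbf x'$ from the conditional law of $\mathbf x$ given $\mathbf z$, conditionally independently of $\mathbf x$. These variables are independent of $\chi$. Let $A$ be the event that
$$\mathbf u\in V(\mathbf x)\cap V(\mathbf x')\quad\text{and}\quad I(\mathbf x)\cap I(\mathbf x')=\varnothing.$$
We claim that $\mathbb P(A)\to1$. The first condition fails with probability at most $2/a$, since $(\mathbf x',\mathbf z)$ has the same law as $(\mathbf x,\mathbf z)$.

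Fix $\delta>0$. Among the $d-m$ nonzero coordinates of $\mathbf x$, the number with $|z_j|\le\delta$ is binomial. For large $d$, its mean is at least
$$(d-m)\frac\delta2\,\varphi\Big(a-\frac\delta2\Big)=\Big(1-\frac md\Big)\frac{\delta}{2\sqrt{2\pi}}\,e^{a\delta/2-\delta^2/8},$$
which tends to infinity. Also, $\mathbb P(|v_i|<2\delta)\le2\delta$. With probability at least $1-2m\delta-o(1)$, we therefore have
$$\#\{j:|z_j|\le\delta\}\ge m\quad\text{and}\quad|z_i|\ge2\delta\ \text{ for all }i\in I(\mathbf x). \tag{6}$$

Condition on a pair $(\mathbf x,\mathbf z)$ satisfying (6), and on $\mathbf u\in V(\mathbf x')$. Then $\mathbf x'$ is determined by its zero set. Since $\varphi(z_i)/\varphi(|z_i|-a)=e^{a^2/2-a|z_i|}$, a zero set $I'$ has probability proportional to $\prod_{i\in I'}\lambda_i$, where $\lambda_i=e^{-a|z_i|}$.

Let $E_k$ be the $k$-th elementary symmetric polynomial in the $\lambda_i$. By (6),
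$$mE_m=\sum_{|J|=m-1}\Big(\prod_{i\in J}\lambda_i\Big)\sum_{j\notin J}\lambda_j\ge e^{-a\delta}E_{m-1}.$$
Each $i\in I(\mathbf x)$ thus belongs to $I(\mathbf x')$ with conditional probability at most $\lambda_iE_{m-1}/E_m\le me^{-a\delta}$. A union bound gives $\limsup_d\mathbb P(A^c)\le2m\delta$. Since $\delta$ is arbitrary, the claim follows.

**Property (ii).** Fix $\theta$ and put
$$Y(\mathbf x)=\frac{\mathbf 1\{\mathbf x\in X_\theta\}}{q_\theta}-nW(\chi(\mathbf u)|\theta),\qquad\text{so that }|Y|\le n^N.$$
Fix $(\mathbf x,\mathbf x',\mathbf z)$ in $A$. The colors on $V(\mathbf x)$ are exchangeable, so Bayes' rule gives
$$\mathbb P_\chi(\mathbf x\in X_\theta\mid\chi(\mathbf u)=o)=nq_\theta W(o|\theta),$$
and likewise for $\mathbf x'$. Moreover, $V(\mathbf x)\cap V(\mathbf x')=\{\mathbf u\}$. Given $\chi(\mathbf u)$, the variables $Y(\mathbf x)$ and $Y(\mathbf x')$ are therefore independent with mean zero. Hence
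$$\mathbb E_\chi\mathbb E_{\mathbf z}\big(\mathbb E[Y(\mathbf x)\mid\mathbf z,\chi]\big)^2=\mathbb E[Y(\mathbf x)Y(\mathbf x')]\le n^{2N}\mathbb P(A^c)\to0. \tag{7}$$

Let $P$ be the law of $\mathbf z$. Under $P$, the vector $\mathbf u$ is uniform, so $nP(c=o)\to1$ in probability by the law of large numbers. Set $Q_o=P(\cdot\mid c=o)$. The signed measure $\mathbb E[Y(\mathbf x)\mid\mathbf z,\chi]\,P(d\mathbf z)$ equals
$$\frac{|X_\theta|}{q_\theta|F|}\,P_\theta-\sum_o nP(c=o)\,W(o|\theta)\,Q_o,$$
where the first term is zero if $X_\theta$ is empty. By (7) and Cauchy–Schwarz, its total variation norm tends to zero in probability. Taking total masses shows that $|X_\theta|/(q_\theta|F|)\to1$ in probability.

With probability tending to one, $X_\theta$ is therefore nonempty and satisfies (ii). There are finitely many types, so for large $d$ one coloring works for all of them. □

## B Proof for Lemma 3.3

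**Form of the minimizer.** In a given epoch, put
$$g_j(\mathbf z)=\mathbb E_{\mathbf x\sim\mathcal D_j}[G_{i(\mathbf x),j}\,\varphi(\mathbf z-\mathbf x)],\qquad\text{so that }0\le g_j\le\Gamma\mu_j.$$
In terms of $q=\operatorname{softmax}f(\mathbf z)$, objective (3) is the integral over $\mathbf z$ of
$$\sum_j\Big[-\omega_j\mu_j\ln q_j+g_j\ln\frac{e^\gamma-(e^\gamma-1)q_j}{q_j}\Big].$$
This expression diverges at the boundary of the simplex, and it is strictly convex in the scores modulo a common shift. It therefore has a unique minimizer $q$, which depends continuously on $\mathbf z$. Since (3) is finite at $f=0$, every minimizer of (3) has this softmax almost everywhere.

The derivative in $q_j$ is $-(\omega_j\mu_j+\xi_jg_j)/q_j$, where
$$\xi_j=\frac{e^\gamma}{e^\gamma-(e^\gamma-1)q_j}\in[1,e^\Gamma].$$
At the minimizer these derivatives are equal. After a common shift of the scores,
$$e^{f_t[j]}=\omega_j\mu_j+\xi_jg_j,\qquad\mu_j\le e^{f_t[j]}\le(\Lambda+\Gamma e^\Gamma)\mu_j\qquad(t\ge1). \tag{8}$$

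**Large sets.** Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform over runs and over the classifiers in (b). Let $Q=\sum_oQ_o$, with density $\nu$. Call a set $Z\subset\{\nu>0\}$ *large* if $Q(Z^c)=o(1)$.

Lemma 3.2(ii) gives $P_\theta(Z^c)\le Q(Z^c)+\varepsilon$. By Markov's inequality, every large set satisfies
$$\mathbb P(\mathbf x+\mathbf v\in Z)=1-o(1)\quad\text{for all but an }o(1)\text{ fraction of }\mathbf x\in X_\theta. \tag{9}$$
The measures $Q_o$ are concentrated on disjoint sets, so Lemma 3.2(ii) also gives $\int|\mu_j-\overline W_j(c)\,\nu|\le2\varepsilon$. Markov's inequality now provides a large set $Z$ on which
$$|\mu_j/\nu-\overline W_j(c)|\le\sqrt\varepsilon\quad\text{for all }j. \tag{10}$$

**Case (b).** For small $\varepsilon$, (10) implies that $f$ predicts $b$ on $Z\cap\{c\in O_b\}$. The conclusion follows from (9) and Lemma 3.2(i).

**Case (a).** Since $T\ge2$, (8) applies to $f_{T-1}$. Let $\mathbf z\in Z$, $j\in S(c(\mathbf z))$ and $i\notin S(c(\mathbf z))$. For small $\varepsilon$,
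$$f_{T-1}(\mathbf z)[j]-f_{T-1}(\mathbf z)[i]\ge\ln\frac{\overline W_j(c(\mathbf z))-\sqrt\varepsilon}{(\Lambda+\Gamma e^\Gamma)\sqrt\varepsilon}>\Gamma.$$

Consider a type $\theta$ with label $j$. Every output $o$ that it can emit has $j\in S(o)$. By (9) and Lemma 3.2(i), all but an $o(1)$ fraction of $X_\theta$ satisfies the following for every $\gamma\le\Gamma$.

- The margin vote for $j$ is at least $W(\{o:S(o)=\{j\}\}|\theta)-o(1)$.
- The margin vote for each $i\ne j$ is at most $W(\{o:i\in S(o)\}|\theta)+o(1)$.

By quietness, these points lie in cell $(j,j)$. The diagonal of $G$ is zero, so $\int g_j=o(1)$ in epoch $T$. By Markov's inequality, $g_j/\nu=o(1)$ for all $j$ on a large set $Z'\subset Z$. On this set, (8) and (10) give
$$e^{f_T[j]}/\nu=\omega_j\overline W_j(c)+o(1).$$
Hence $f_T$ predicts $b$ on $Z'\cap\{c\in O_b\}$. Applying (9) to $Z'$, together with Lemma 3.2(i), completes the proof. □

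## C Proof for Lemma 3.4

The class supports are disjoint because $\mathcal D$ is $R$-certifiable. Distinct Gaussian translates are linearly independent, so $\mu_i^w-\mu_j^w$ is a nonzero real analytic function for $i\ne j$. Ties therefore have measure zero. By dominated convergence, each $e(\mathbf x)$ is continuous in $w>0$.

Put
$$H(w)=\sum_j\mathbb E_{\mathcal D_j}[we],\qquad U(w)=\sum_j\mathbb E_{\mathcal D_j}[w].$$
The rule $\arg\max_j\mu_j^w$ minimizes the weighted error over all classifiers. So $H$ is a minimum of linear functions of $w$ and is concave. The errors $e(\mathbf x)$, multiplied by the point masses, form a continuous supergradient, so $H$ is differentiable.

Maximize $H-\zeta U$ over the block weights in $[1,\Lambda]$. The derivative for a block is its mass times the difference between its mean error and $\zeta$. The first-order conditions give (i).

By (i), every block with $w>1$ has mean error at least $\zeta$. By (2), the reference classifier has weighted error at most $\eta U$. Hence
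$$\zeta(U-K)\le\sum_j\mathbb E_{\mathcal D_j}[(w-1)e]\le H\le\eta U,$$
which gives $U\le K\zeta/(\zeta-\eta)$.

Let $A_j$ be the region where the reference classifier predicts $j$. Wherever $f^w$ does not predict $j$, we have $\mu_j^w\le\sum_{k\ne j}\mu_k^w$. Both parts of (2) now give
$$\mathbb E_{\mathcal D_j}[we]\le\int_{A_j^c}\mu_j^w+\sum_{k\ne j}\int_{A_j}\mu_k^w\le\eta\,\mathbb E_{\mathcal D_j}[w]+\alpha U.$$
Substituting the bound on $U$ proves (ii). □

## D Proof for Theorem 4.1

**Part (a).** The classifier $f^w$ satisfies the hypothesis of Lemma 3.3(b), so the star instance gives the lower bound.

For the upper bound, apply Lemma 3.4 with singleton blocks and $\zeta=\tau$. Points with $e>\tau$ have weight $\Lambda$, and points with $e<\eta$ have weight 1. Thus
$$\Lambda(\tau-\eta)\,\mathcal D_j\{e>\tau\}-\eta\le\mathbb E_{\mathcal D_j}[w(e-\eta)]\le\frac{K\alpha\tau}{\tau-\eta}.$$
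The claim follows because $\eta\le\sqrt K\alpha$ and $\tau/(\tau-\eta)\ge1$.

**Part (b).** We have $K\alpha=K^{1-C^2/2+o(1)}$ and $\eta\le\sqrt K\alpha$. Apply Theorem 3.1 and part (a).

**Part (c), above the threshold.** Suppose that $\eta$ stays bounded away from zero along a subsequence. Then (1) gives $2R\le(1+o(1))\sqrt{2\ln K}$, so $C\le1/\sqrt2$. Hence $\eta\to0$ when $C>1/\sqrt2$. With $\Lambda=K$ we also have $\beta=\alpha\to0$, and Theorem 3.1 gives the claim.

**Part (c), below the threshold.** Let $C<1/\sqrt2$, let $K$ be large, and put $M=\lceil\ln K\rceil$.

*The dataset.* Take a channel with types $1,\dots,M$ and outputs $s_1,\dots,s_M,o_1,\dots,o_K$. Type $j$ emits $s_j$ with probability $1/M$ and each $o_i$ with probability $(1-1/M)/K$. Apply Lemma 3.2 with a small $\varepsilon\le1/M$, and let $B$ bound the norms of the resulting points.

Add one coordinate $z_0$, and let $L$ be large. For $j\le M$, class $j$ is uniform on $X_j\times\{0\}$. For $k>M$, class $k$ is the single point $(\mathbf 0,kL)$.

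When $z_0<L/2$, the reference classifier applies $c$ and maps $s_j$ to $j$ and $o_i$ to $i$. Otherwise it predicts the label $k>M$ for which $kL$ is nearest to $z_0$. For small $\varepsilon$ and large $L$, each point of the first $M$ classes has correct vote at least $1/M$ and wrong votes at most $1/K$. Its radius is therefore at least
$$\tfrac12\big(\Psi^{-1}(1/M)-\Psi^{-1}(1/K)\big)=(1-o(1))\sqrt{(\ln K)/2}\ge R.$$
The radii of the remaining points tend to infinity with $L$. So the dataset is $R$-certifiable.

*The trained classifier.* Fix any positive weights. After a common shift, the score of a class $j\le M$ at $(\mathbf z,z_0)$ is
$$h_j(\mathbf z)=\ln\mathbb E_{\mathbf x\in X_j}\big[w(\mathbf x)e^{\langle\mathbf x,\mathbf z\rangle-\|\mathbf x\|^2/2}\big].$$
This function is $B$-Lipschitz whatever the weights are. The score of a class $k>M$ is $c_k+kLz_0$ for some constant $c_k$.

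Let $J(\mathbf z)=\arg\max_{j\le M}h_j(\mathbf z)$. Up to a null set, $f^w$ predicts $J(\mathbf z)$ when
$$z_0<t(\mathbf z):=\min_{k>M}\frac{\max_{j\le M}h_j(\mathbf z)-c_k}{kL},$$
and it predicts a label above $M$ otherwise. The function $t$ is $(B/L)$-Lipschitz.

For a point $\mathbf x$ with label $y\le M$, put $q_y(\mathbf x)=\mathbb P(J(\mathbf x+\mathbf v)=y)$ and $\bar p=\sum_{j\le M}p_j(\mathbf x)$. Set $b=\Psi(t(\mathbf 0))$ and $\Delta=B(B+\sqrt d)/L$. Integrating over $z_0$ gives
$$|p_y-bq_y|\le\Delta,\qquad|\bar p-b|\le\Delta. \tag{11}$$

*Few points are certified.* Suppose that $\mathrm{rad}(\mathbf x)\ge r$. Then $\bar p\ge p_y\ge1/K$. The function $u\mapsto\Psi^{-1}(e^u)$ is convex because $\Psi$ is increasing and log-concave. Restricting to the first $M$ votes and dividing them by $\bar p$ therefore does not decrease the certificate.

Applying (2) with $M$ classes and radius $r$ gives $p_y/\bar p\ge1-\eta_M(r)$. By (11),
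$$q_y(\mathbf x)\ge1-\eta_M(r)-2K\Delta\ge\tfrac12(1-\eta_M(r)),$$
provided $L$ is large. This choice of $L$ does not depend on the weights.

By Lemma 3.2(ii), each $P_j$ is within $\varepsilon$ of $\frac1MQ_{s_j}+(1-\frac1M)\bar Q$, where $\bar Q=\frac1K\sum_iQ_{o_i}$ does not depend on $j$. Hence
$$\sum_{j\le M}P_j(J=j)\le1+1+M\varepsilon\le3.$$
Some class $j\le M$ thus has $\mathbb E_{\mathcal D_j}[q_j]\le3/M$. By Markov's inequality, its certified accuracy is at most
$$\frac{6}{M(1-\eta_M(r))}. \tag{12}$$

Finally, put $u=\eta_M(r)/(M-1)$, which tends to zero as $M\to\infty$. By (1),
$$\frac{(M-1)(1-\eta_M(r))}{\eta_M(r)}=\frac{\Psi(\Psi^{-1}(u)+2r)}{u}\to\infty.$$
If $M(1-\eta_M(r))$ were bounded along a subsequence, then $\eta_M(r)$ would tend to one along it and the left side would stay bounded. So $M(1-\eta_M(r))\to\infty$, and (12) tends to zero uniformly over the weights. □
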